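# Universality of Ranking Patterns in Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fisher's rule for $m$ normal populations in $\mathbb R^n$, with a known common covariance matrix and equal priors, generates a set of rankings called its ranking pattern. Kamiya and Takemura characterized the members of this set for given means, and asked which sets can occur. We prove three results for every fixed $n\ge2$, with $m$ unrestricted. Recognizing the patterns of non-degenerate means is complete for the existential theory of the reals. These patterns are not characterized by their restrictions to boundedly many populations. Finally, for any non-empty set $V$ defined by finitely many strict polynomial inequalities over $\mathbb Z$, there is a pattern whose space of means is homotopy equivalent to $O(n)\times V$.

*Key Words and Phrases:* arrangement of hyperplanes, Euclidean preferences, existential theory of the reals, ideal point model, linear discriminant analysis, oriented matroid, ranking pattern, universality.

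## 1 Introduction

Take $m\ge n+2$ normal populations $N_n(\mu_i,I)$ with equal priors. At a sample point $x\in\mathbb R^n$, pairwise linear discriminant analysis ranks them by the distances $\|x-\mu_i\|$. The rankings obtained as $x$ varies are said to be *generated*. One may ask (Q-1) how many rankings are generated, (Q-2) which rankings are generated by given means, and (Q-3) which sets of rankings arise in this way.

For non-degenerate means the answer to (Q-1) is

$$N(m,n)=\mathcal S^m_{m-n}+\mathcal S^m_{m-n+1}+\cdots+\mathcal S^m_m,$$

a sum of signless Stirling numbers of the first kind (Good and Tideman (1977), Kamiya and Takemura (1997)). The main theorem of Kamiya and Takemura (2005) answers (Q-2) by a test involving open halfspaces. Their paper closes with (Q-3): given $N(m,n)$ rankings, decide whether some means generate exactly these.

Call the set $R$ of rankings generated by non-degenerate means a *ranking pattern*, and let $X(R)\subset(\mathbb R^n)^m$ be the space of all means generating exactly $R$. Patterns have been described for $n=1$ (Kamiya, Orlik, Takemura and Terao (2006)) and for $n=m-2$ (Kamiya, Takemura and Terao (2011)). For $n=1$, the space $X(R)$ consists of two opposite convex cones, and patterns can be recognized in polynomial time (Doignon and Falmagne (1994)).

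The present paper passes from single rankings to whole patterns in all other fixed dimensions. For every fixed $n\ge2$ we prove the following.

- The space $X(R)$ can have the homotopy type of $O(n)\times V$, for any non-empty $V$ defined by finitely many strict polynomial inequalities over $\mathbb Z$ (Theorem 3.1).
- The decision problem in (Q-3) is $\exists\mathbb R$-complete, that is, polynomially equivalent to the solvability of systems of real polynomial equations and inequalities. It remains hard if unequal priors are allowed (Theorem 4.1).
- No bound $s$ has the property that a set of $N(m,n)$ rankings is a pattern whenever its restrictions to $s$ populations are patterns (Theorem 4.2).

The closest earlier result is due to Peters (2017). For fixed $n\ge 2$, he showed that deciding whether a list of rankings is *contained* in a pattern is $\exists\mathbb R$-complete and has no finite list of obstructions. His lists prescribe only some of the regions, so his reduction does not cover (Q-3). Our complexity theorem shows that hardness persists for lists of the largest possible size. Hoffmann and Merckx (2018) proved $\exists\mathbb R$-completeness for simple allowable sequences, which record the unbounded regions when $n=2$. Our planar construction uses the bounded regions instead (Remark 3.1). Adiprasito, Padrol and Theran (2015) obtained the sets $V$ as homotopy retracts of realization spaces of Delaunay triangulations, in unbounded dimension.

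Several ideas are borrowed. The source of universality is the theorem of Mnëv (1988). Pairs of mirror-image points at increasing distances were used by Peters, following Kang and Müller (2012). Lexicographic liftings are standard, and Adiprasito, Padrol and Theran apply them to Delaunay triangulations. Oriented matroids of difference vectors are studied by Padrol and Philippe (2021). What is new here is a placement of the means that controls *every* generated ranking, together with the whole space of such placements. Our general reference for oriented matroids is Björner, Las Vergnas, Sturmfels, White and Ziegler (1999).

Section 2 collects the tools. Section 3 gives the constructions and the universality theorem, and Section 4 treats recognition. Section 5 states a remaining problem. The Appendix proves a proposition from Section 2.

## 2 Preliminaries

We identify $u=(u',u_{n+1})\in\mathbb R^{n+1}$ with the affine function $u(x)=u'^Tx+u_{n+1}$, and call $u'$ its *linear part*. Let $e$ be the constant function $1$. Write $[u_1,\dots,u_{n+1}]$ for the determinant, and $\langle u_1,\dots,u_n\rangle=[u_1,\dots,u_n,e]$ for the determinant of the linear parts. We also use $\langle\cdots\rangle$ for vectors in $\mathbb R^n$. If $\langle w_1,\dots,w_n\rangle\ne0$ and $v$ is the common zero of the $w_i$, then $u-u(v)e$ lies in their span. Hence

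$$[w_1,\dots,w_n,u]=u(v)\,\langle w_1,\dots,w_n\rangle. \tag{1}$$

Affine functions $f_1,\dots,f_m$, called *scores*, generate the ranking $(i_1,\dots,i_m)$ if $f_{i_1}(x)>\cdots>f_{i_m}(x)$ for some $x$. The scores of means $\mu_i$ are $\tilde\mu_i=(\mu_i,-\|\mu_i\|^2/2)$. Unequal priors add constants to them.

Regard $f_i-f_j$ as an oriented edge of the complete graph on the populations, and $e$ as one more edge, disjoint from the others. The scores are *non-degenerate* if every forest with $n+1$ edges has non-zero determinant. For means, this is Assumptions (A-1) and (A-2) of Kamiya and Takemura (2005), in the form given by Kamiya, Takemura and Terao (2011).

The *table* of the scores lists the signs of the determinants of all ordered $(n+1)$-tuples of edges. We also consider abstract tables, which are arbitrary lists of this shape. An abstract table is *$s$-locally realizable* if its restriction to any set of between $n+2$ and $s$ populations is the table of non-degenerate means.

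Suppose a tuple contains $f_i-f_p$ and $f_i-f_q$. Replacing the latter by $f_p-f_q$ preserves the determinant and takes forests to forests. So we may arrange that a specified population $i$ occurs at most once, keeping for definiteness the first edge that contains it. We call this *reduction*. It introduces no new populations.

**Proposition 2.1.** *Let $m\ge n+2$.*

*(i) Any $m$ scores on $\mathbb R^n$ generate at most $N(m,n)$ rankings, with equality for non-degenerate scores.*

*(ii) Let $\sigma$ be an $s$-locally realizable table, where $s\ge4n+4$. There is a set $R(\sigma)$ of $N(m,n)$ rankings such that scores generate exactly $R(\sigma)$ if and only if their table is $\sigma$ or $-\sigma$. Its restriction to any set of between $n+2$ and $s$ populations is a ranking pattern. For fixed $n$, it can be listed from $\sigma$ in polynomial time.*

This follows from standard oriented matroid theory, as shown in the Appendix.

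A chirotope $\chi$ of rank $r$ is *uniform* if it is non-zero on all $r$-tuples of distinct elements. A *realization* is a family of vectors in $\mathbb R^r$ whose determinants have the signs $\chi$. Let $G(\chi)$ be the space of realizations modulo $GL_r^+$. It can be identified with the space of realizations in which one basis is held fixed. We use two known theorems.

**Universality Theorem** (Mnëv (1988), Shor (1991)). *If $V\subset\mathbb R^d$ is defined by finitely many strict polynomial inequalities over $\mathbb Z$, then $V$ is homotopy equivalent to $G(\chi)$ for some uniform chirotope $\chi$ of rank $3$. Realizability of uniform chirotopes of rank $3$ is $\exists\mathbb R$-complete.*

**Theorem of Bokowski and Sturmfels** (1989). *There are arbitrarily large non-realizable uniform chirotopes of rank $3$ all of whose proper restrictions are realizable.*

Our homotopy equivalences, written $\simeq$, all come from the following familiar fact.

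**Lemma 2.1.** *Let $B$ be metrizable, and let $E\subset B\times\mathbb R^d$ have non-empty convex fibres over $B$. If $E\to B$ has a continuous section near every point, in particular if $E$ is open, then $E\simeq B$.*

**Proof.** A partition of unity gives a global section, and $E$ deformation retracts onto it along straight lines in the fibres. **Q.E.D.**

## 3 Main results

Let $\chi$ be a uniform chirotope of rank $3$ on $K+1$ elements. We may assume $K\ge3$, since on three or four elements $G(\chi)$ is contractible. We build a table $\sigma$ from $\chi$ by introducing populations successively.

Entries on non-forests are zero. Every other new entry is obtained by reduction, followed by a rule that gives either a fixed sign or an earlier entry up to sign. Thus $\sigma$ is defined whether or not $\chi$ is realizable. In the geometric arguments we assume that $\chi$ is realizable. The rules then give a non-zero sign to every forest, so non-degeneracy is maintained.

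### (1) Dimension at least three

We first raise the rank by lexicographic lifting. For a uniform alternating sign function $\psi$ of rank $r$ on an ordered set, add a last element $*$ and define an alternating function $\psi^+$ by

$$\psi^+(j_1,\dots,j_r,j_{r+1})=\psi(j_1,\dots,j_r)\qquad(j_1<\cdots<j_{r+1}).$$

*(1-1) The function $\psi^+$ is realizable if and only if $\psi$ is, and then $G(\psi^+)\simeq G(\psi)$.*

**Proof of (1-1).** Normalize a realization of $\psi^+$ so that $*$ is $(0,1)$ and element $j$ is $(x_j,y_j)\in\mathbb R^r\times\mathbb R$, with $x_1,\dots,x_r$ fixed and $y_1=\cdots=y_r=0$. The tuples containing $*$ say that the $x_j$ realize $\psi$. The other tuples impose strict linear inequalities on the $y_j$. These hold when $0\ll y_{r+1}\ll y_{r+2}\ll\cdots$. Now apply Lemma 2.1. **Q.E.D.**

Lifting $\chi$ a total of $n-3$ times gives a function $\psi$ of rank $n$. The next construction applies to any uniform $\psi$ of rank $n\ge1$ on $\{1,\dots,L\}$ with $L\ge n+1$.

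Start with a point $\mu_0$ and a realization $u_1,\dots,u_L$ of $\psi$. For $k=1,\dots,L$, put $\mu_k=\mu_0+\lambda_ku_k$ with $\lambda_k>0$. Until $\mu_j$ is chosen, $u_j$ stands for the edge $\mu_j-\mu_0$ in determinants $\langle\cdots\rangle$. At step $k$ we prescribe, for all $p<k$,

$$\operatorname{sgn}\langle z_1,\dots,z_{n-1},\mu_k-\mu_p\rangle=\operatorname{sgn}\langle z_1,\dots,z_{n-1},u_k\rangle, \tag{2}$$

$$\operatorname{sgn}[w_1,\dots,w_n,\tilde\mu_k-\tilde\mu_p]=-\operatorname{sgn}\langle w_1,\dots,w_n\rangle. \tag{3}$$

Here the $w_i$ range over forests on the populations $0,\dots,k-1$. The $z_i$ range over forests made of edges among these populations and the $u_j$ with $j>k$. By reduction, these rules determine all new entries. Let $\sigma$ be the final table, on $m=L+1$ populations.

*(1-2) The space of means with table $\sigma$ is homotopy equivalent to $SO(n)\times G(\psi)$.*

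**Proof of (1-2).** Let $E_k$ be the space of data $(\mu_0,u_1,\dots,u_L,\lambda_1,\dots,\lambda_k)$ obeying the rules up to step $k$. Then $E_0\cong\mathbb R^n\times GL_n^+\times G(\psi)$. Fix a point of $E_{k-1}$.

The determinant on the left of (2) is affine in $\lambda_k$, with non-zero leading coefficient $\langle z_1,\dots,z_{n-1},u_k\rangle$. So (2) holds on an open half-line unbounded above.

Let $v$ be the common zero of $w_1,\dots,w_n$. By (1), the conditions (3) for this forest say that

$$\|\mu_0+\lambda_ku_k-v\|>\max_{p<k}\|\mu_p-v\|.$$

The left side is convex in $\lambda_k$, tends to infinity, and does not exceed the right side at $\lambda_k=0$. So for $\lambda_k>0$ this condition also defines an open half-line unbounded above.

Lemma 2.1 gives $E_k\simeq E_{k-1}$. Conversely, take means with table $\sigma$ and any positive $\lambda_j$. Setting $u_j=(\mu_j-\mu_0)/\lambda_j$ gives a point of $E_L$, because every condition imposed is an entry of $\sigma$. Thus $E_L$ is the product of the required space with $(0,\infty)^L$. **Q.E.D.**

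### (2) The plane

For $n=2$, directions alone cannot encode a chirotope of rank $3$, so we encode $\chi$ by bisectors.

Label its elements $1,\dots,K,\infty$. The contraction by $\infty$ is uniform of rank $2$. After relabeling and reversing the signs of some elements, we may therefore assume $\chi(i,j,\infty)=+$ for $i<j$. Let $Y$ be the space of affine functions $(h_1,\dots,h_K)$ such that $(h_1,\dots,h_K,e)$ realizes $\chi$. The stabilizer of $e$ in $GL_3^+$ is homotopy equivalent to $SO(2)$, so

$$Y\simeq SO(2)\times G(\chi).$$

The linear parts $\nu_1,\dots,\nu_K$ of the $h_j$ lie in counterclockwise order in an open halfplane.

Each $h_j$ will become, up to a positive factor, the edge joining a new pair of populations. Until then we treat it as an isolated edge. At any stage, let $W$ consist of the differences of the scores introduced so far and the unused $\pm h_j$. A *vertex* is the common zero of two members $w_1\ne\pm w_2$ of $W$.

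The linear parts of the members of $W$ divide the plane into open sectors. A vector $z$ lies in the sector *just after* $w$, counterclockwise, if and only if

$$\langle w,z\rangle>0,\qquad \operatorname{sgn}\langle w_1,z\rangle=\operatorname{sgn}\langle w_1,w\rangle\quad(w_1\in W,\ w_1\ne\pm w).$$

Reversing the first inequality gives the sector *just before* $w$.

We begin with four populations, whose purpose is to force every line $h_j=0$ to meet the convex hull of the means. For the moment their scores $g_i=(\gamma_i,t_i)$ are general affine functions. The score $g_1$ is arbitrary. For $i=2,3,4$ and all $p<i$, we require:

(B-1) $\gamma_i-\gamma_p\in C_i$;

(B-2) $g_i(v)>g_p(v)$ at every vertex $v$ of the preceding stage.

Here $C_2,C_3,C_4$ are the sectors of the preceding stage just after $h_K$, $g_2-g_1$ and $g_1-g_3$, respectively. By reduction and (1), these conditions amount to prescribing all new entries of the table.

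Let $Z$ be the space of all $(h,g_1,\dots,g_4)$ with $h\in Y$ that satisfy these conditions. Let $E_0$ be the space of all $(h,\mu_1,\dots,\mu_4)$ with $(h,\tilde\mu_1,\dots,\tilde\mu_4)\in Z$.

*(2-1) At every point of $E_0$ we have $h_j(\mu_1)<0<h_j(\mu_2)$ for all $j$.*

**Proof of (2-1).** Consider any point of $Z$. Since $\gamma_3-\gamma_1=(\gamma_3-\gamma_2)+(\gamma_2-\gamma_1)$, the counterclockwise order after $g_3$ is introduced is

$$\nu_1,\ \dots,\ \nu_K,\ \gamma_2-\gamma_1,\ \gamma_3-\gamma_1,\ \gamma_3-\gamma_2,$$

followed by the negatives of these vectors. By the choice of $C_4$, both $\gamma_1-\gamma_4$ and $\gamma_2-\gamma_4$ lie strictly between $\gamma_3-\gamma_1$ and $\gamma_3-\gamma_2$. Writing "cone" for the open positive span, we get

$$\begin{aligned}\nu_j,\ \gamma_2-\gamma_1&\in\operatorname{cone}(\gamma_2-\gamma_3,\ \gamma_2-\gamma_4),\\ -\nu_j,\ \gamma_1-\gamma_2&\in\operatorname{cone}(\gamma_1-\gamma_3,\ \gamma_1-\gamma_4).\end{aligned} \tag{4}$$

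Hence $h_j=\alpha(g_2-g_3)+\beta(g_2-g_4)+\delta e$ with $\alpha,\beta>0$. Evaluate this at the vertex $v$ where $h_j=g_2-g_3=0$. By (B-2), we obtain $\delta=\beta(g_4-g_2)(v)>0$. Thus $h_j>0$ wherever $g_2$ is the largest of the four scores.

The second line of (4) shows in the same way that $h_j<0$ wherever $g_1$ is the largest. On $E_0$, the score $\tilde\mu_i$ is the largest at the point $\mu_i$. **Q.E.D.**

*(2-2) We have $E_0\simeq Y$.*

**Proof of (2-2).** Given the earlier data, (B-1) and (B-2) are strict linear inequalities in $g_i$. They are satisfied by taking $\gamma_i$ far out in $C_i$ and then $t_i$ large. So $Z\simeq Y$ by Lemma 2.1.

The points $\gamma_1,\dots,\gamma_4$ have a unique affine dependence $\theta$ up to scale. The two inclusions for $\pm(\gamma_2-\gamma_1)$ in (4) show that $\theta_2$ and $\theta_1$ both have the sign opposite to that of $\theta_3$ and $\theta_4$. Normalize $\theta_1=1$. The segments $\gamma_1\gamma_2$ and $\gamma_3\gamma_4$ therefore cross.

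The matrix $S=\sum_i\theta_i\gamma_i\gamma_i^T$ is unchanged by a common translation of the $\gamma_i$. Moving the crossing point to the origin gives $S=xx^T-yy^T$, with $x,y$ linearly independent. So $\operatorname{tr}(QS)$ takes every real value as $Q$ ranges over the positive definite matrices.

Let $Z'$ consist of the points of $Z$ together with a positive definite $Q$ satisfying

$$\operatorname{tr}(QS)=-2\sum_i\theta_it_i. \tag{5}$$

The fibres of $Z'\to Z$ are non-empty and convex. Local sections are obtained by correcting a fixed $Q$ by a small multiple of $S$. Hence $Z'\simeq Z$.

Equation (5) holds if and only if $t_i+\gamma_i^TQ\gamma_i/2=\xi^T\gamma_i+\eta$ for all $i$, for some $\xi\in\mathbb R^2$ and $\eta\in\mathbb R$, which are then unique. With $\mu_i=Q^{1/2}\gamma_i$, this reads

$$g_i(x)=\tilde\mu_i\big(Q^{-1/2}(x+\xi)\big)+\eta.$$

Apply the same change of variable to the $h_j$. It preserves orientation, and hence all signs. We obtain a homeomorphism of $Z'$ with the product of $E_0$ and the convex set of all triples $(Q,\xi,\eta)$. **Q.E.D.**

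Next we introduce pairs of means $a_k,b_k$ for $k=1,\dots,K$. At step $k$, let $P$ be the set of earlier means, and let $W$ refer to the preceding stage. Put $h=h_k$, and let $\rho$ be the reflection in the line $h=0$. Let $C_+$ be the sector just after $h$, and $C_-$ the sector just before $-h$.

We choose $a=a_k$, put $b=b_k=\rho(a)$, and require for all $p\in P$:

(P-1) $a-p\in C_+$ and $b-p\in C_-$;

(P-2) $\|a-v\|>\|p-v\|$ and $\|b-v\|>\|p-v\|$ at every vertex $v$ of the preceding stage.

Let $E_k$ be the space of points of $E_{k-1}$ together with such an $a$.

*(2-3) These conditions make $\tilde a-\tilde b$ a positive multiple of $h$, and they determine all new entries of the table. Conversely, those entries imply (P-1) and (P-2).*

**Proof of (2-3).** For $w\in W\setminus\{\pm h\}$, condition (P-1) shows that $\langle w,a-b\rangle=\langle w,a-p\rangle-\langle w,b-p\rangle$ has the sign of $\langle w,h\rangle$. Since $\tilde a-\tilde b$ vanishes on the line $h=0$, it is a positive multiple of $h$.

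Write $A=\tilde a-\tilde p$ and $B=\tilde b-\tilde q$ with $p,q\in P$. If a forest contains the edge $ab$, use that edge to remove $b$ from the other edges, and then reduce $a$ among the other edges. Otherwise, reduce $a$ and $b$ separately. Every forest is thereby brought to an old tuple, or to one of the forms

$$(w_1,w_2,A),\qquad(w_1,w_2,B),\qquad(w,A,B),$$

where $w,w_1,w_2\in W\cup\{e\}$ and $w\ne\pm h$.

For the first two forms, the entries containing $e$ express precisely (P-1). By (1), condition (P-2) says precisely that the remaining entries equal $-\operatorname{sgn}\langle w_1,w_2\rangle$.

Consider the third form. The sectors $C_+$ and $C_-$ lie in the halfplane $\{z:\langle h,z\rangle>0\}$, with $C_+$ preceding $C_-$. So $\langle A,B\rangle>0$, which settles the case $w=e$. For $w\in W\setminus\{\pm h\}$, let $v$ be the vertex $w=h=0$. Moving the origin to $v$ and expanding along the constant terms gives

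$$[w,A,B]=B(v)\langle w,A\rangle-A(v)\langle w,B\rangle.$$

By (P-2), $A(v)$ and $B(v)$ are negative. By (P-1), $\langle w,A\rangle$ and $-\langle w,B\rangle$ have the sign of $\langle w,h\rangle$. The two terms therefore have the same sign, and

$$\operatorname{sgn}[w,A,B]=-\operatorname{sgn}\langle w,h\rangle.$$

All new entries are now determined. **Q.E.D.**

*(2-4) We have $E_k\simeq E_{k-1}$.*

**Proof of (2-4).** Fix $y\in E_{k-1}$, and let $F(y)$ be the set of admissible $a$. By (2-1), the line $h=0$ crosses the segment $\mu_1\mu_2$ at a point $c=c(y)$ depending continuously on $y$. Thus $\rho(c)=c$ and $c\in\operatorname{conv}P$.

Let $\rho_0$ be the linear part of $\rho$. It reverses orientation and sends $-\nu_k$ to $\nu_k$. So $C_+$ and $\rho_0(C_-)$ both adjoin $\nu_k$ on its counterclockwise side, and

$$D(y)=C_+\cap\rho_0(C_-)$$

is a non-empty open convex cone. We make three observations.

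First, if $a\in F(y)$, then $a-c\in D(y)$. Indeed, $a-c$ is a convex combination of the vectors $a-p$, and $\rho_0(a-c)=b-c$ is a convex combination of the vectors $b-p$.

Second, if $d\in D(y)$, then $c+\lambda d\in F(y)$ for all large $\lambda$. This holds because the sectors are open and there are finitely many vertices.

Third, if $a\in F(y)$ and $\lambda\ge1$, then $a_\lambda=c+\lambda(a-c)\in F(y)$. To see this, note that $a_\lambda-p=(a-p)+(\lambda-1)(a-c)\in C_+$. Also,

$$\|c-v\|\le\max_{p\in P}\|p-v\|<\|a-v\|$$

at each vertex $v$, so convexity of the norm gives $\|a_\lambda-v\|\ge\|a-v\|$. The same arguments apply to $\rho(a_\lambda)=c+\lambda(b-c)$.

Now put

$$U=\{(y,d):d\in D(y)\},\qquad T=\{(y,d,\lambda):(y,d)\in U,\ \lambda>0,\ c+\lambda d\in F(y)\}.$$

Both sets are defined over $E_{k-1}$ by strict continuous inequalities. By the second and third observations, the fibres of $T\to U$ are half-lines. Lemma 2.1 gives $T\simeq U\simeq E_{k-1}$. By the first observation, the map $(y,d,\lambda)\mapsto((y,c+\lambda d),\lambda)$ is a homeomorphism of $T$ onto $E_k\times(0,\infty)$. **Q.E.D.**

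Let $\sigma$ be the final table, on $m=2K+4$ populations. Given means with table $\sigma$, choose each $h_j$ to be any positive multiple of $\tilde a_j-\tilde b_j$. This gives a point of $E_K$, because every condition imposed is an entry of $\sigma$. Hence $E_K$ is the product of the space of such means with $(0,\infty)^K$.

We collect the properties of the two constructions.

**Proposition 3.1.** *Fix $n\ge2$. From a uniform chirotope $\chi$ of rank $3$ on at least four elements, one can compute in polynomial time a table $\sigma$ in dimension $n$ with the following properties.*

*(a) If $\chi$ is realizable, the means with table $\sigma$ are non-degenerate, and their space is homotopy equivalent to $SO(n)\times G(\chi)$.*

*(b) If some scores have table $\pm\sigma$, then $\chi$ is realizable.*

*(c) If all restrictions of $\chi$ to at most $s+4$ elements are realizable, then $\sigma$ is $s$-locally realizable.*

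**Proof.** There are polynomially many entries, each computed by reduction and at most one look-up. Part (a) follows from (1-1) and (1-2) for $n\ge3$, and from (2-2), (2-3) and (2-4) for $n=2$.

For (b), note that earlier entries are never changed. When $n=2$, the edges $a_jb_j$ together with $e$ therefore realize $\pm\chi$. When $n\ge3$, the linear parts of the edges $j0$ realize $\pm\psi$, and (1-1) applies.

For (c), observe that the rules commute with restriction. When $n=2$, a rule refers only to the populations in its tuple, the first four populations, $e$, $h_K$, and the edge $h_k$ of the pair being introduced. When $n\ge3$, it refers only to the populations in its tuple and population $0$. Lifting also commutes with restriction, provided the added elements are retained.

Any $s$ populations involve at most $s$ elements of $\chi$. Enlarge these to a set $I$ of between $4$ and $s+4$ elements, containing $K$ and $\infty$ when $n=2$. On the given populations, $\sigma$ agrees with the table built from $\chi|_I$. Now apply (a) to $\chi|_I$. **Q.E.D.**

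**Theorem 3.1.** *Let $n\ge2$, and let $V\subset\mathbb R^d$ be a non-empty set defined by finitely many strict polynomial inequalities over $\mathbb Z$. For some $m$, there is a ranking pattern $R$ of $m$ populations in $\mathbb R^n$ such that*

$$X(R)\simeq O(n)\times V.$$

**Proof.** Choose $\chi$ with $G(\chi)\simeq V$, take $\sigma$ from Proposition 3.1, and put $R=R(\sigma)$. By Proposition 2.1, $X(R)$ is the disjoint union of the open sets of means with tables $\sigma$ and $-\sigma$. A reflection of $\mathbb R^n$ interchanges these sets, and each is homotopy equivalent to $SO(n)\times V$. **Q.E.D.**

The factor $O(n)$ accounts for rotations and reflections of the means, which never change the pattern.

**Corollary 3.1.** *For every $n\ge2$ and $k\ge1$, some ranking pattern in $\mathbb R^n$ has a space of means with exactly $2k$ connected components.*

**Proof.** Take $V=\{t\in\mathbb R:t>0,\ \prod_{i=1}^{k-1}(t-i)^2>0\}$. **Q.E.D.**

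So two configurations of means can generate the same rankings although neither can be deformed into the other, or into its mirror image, without changing them.

Universality also holds when the *codimension* $m-n-1$ is fixed instead of the dimension.

**Corollary 3.2.** *Let $c\ge3$, and let $V$ be as in Theorem 3.1. For some $n$, there is a ranking pattern $R$ of $n+c+1$ populations in $\mathbb R^n$ with $X(R)\simeq O(n)\times V$.*

**Proof.** Choose $\chi$ with $G(\chi)\simeq V$ and lift it to rank $c$, say on $L$ elements. Its dual $\psi$ is uniform of rank $n=L-c\ge1$. Taking orthogonal complements of row spaces identifies the realization spaces of a chirotope and its dual, so $G(\psi)\simeq V$. Apply (1-2), and conclude as in Theorem 3.1. **Q.E.D.**

**Remark 3.1.** In the planar construction, the entries $\langle\cdot,\cdot\rangle$ depend only on $K$. By the theorem of Kamiya and Takemura (2005), these entries determine the rankings with unbounded regions. So all planar patterns constructed with the same $K$ have the same unbounded rankings, and they differ only in the bounded ones.

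## 4 Recognition of ranking patterns

We now turn to the decision problem in (Q-3). The dimension $n$ is fixed, and the input is a list of $N(m,n)$ distinct rankings of $m\ge n+2$ populations.

**Theorem 4.1.** *For every fixed $n\ge2$, deciding whether such a list $R$ is a ranking pattern is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard under the promise that either $R$ is a ranking pattern, or no affine scores on $\mathbb R^n$ generate all members of $R$.*

**Proof.** Consider the system of strict quadratic inequalities, in means $\mu_i$ and points $x_\pi$ for $\pi\in R$, saying that each $x_\pi$ gives the ranking $\pi$. It is solvable if $R$ is a pattern. Conversely, any solution can be perturbed so that the means are non-degenerate. These means generate exactly $N(m,n)$ rankings, which must then be the members of $R$. So the problem belongs to $\exists\mathbb R$.

For hardness, we first fix one negative instance $R_0$. For some sufficiently large $m$, let it consist of $N(m,n)$ rankings that induce all $(n+2)!$ orders on the first $n+2$ populations. Since $N(n+2,n)<(n+2)!$, no scores generate all its members.

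Given a uniform chirotope $\chi$ of rank $3$, test whether all its restrictions to at most $4n+8$ elements are realizable. Only finitely many isomorphism types occur, so this takes polynomial time. If the test fails, $\chi$ is not realizable, and we output $R_0$. Otherwise the table $\sigma$ of Proposition 3.1 is $(4n+4)$-locally realizable, and we output $R(\sigma)$.

If $\chi$ is realizable, then $R(\sigma)$ is a pattern by Proposition 3.1(a). Conversely, suppose some scores generate all members of $R(\sigma)$. By Proposition 2.1(i), they generate no other rankings. By Proposition 2.1(ii), their table is $\pm\sigma$. So $\chi$ is realizable by Proposition 3.1(b). **Q.E.D.**

The promise shows that hardness holds for every class of affine scores containing those of the equal-prior rule. Discriminant analysis with unequal priors is one such class.

For given means, a ranking that is not generated is already excluded by at most $2n+4$ populations, by the theorems of Gordan and Carathéodory. For sets of rankings there is no such bound.

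**Theorem 4.2.** *Let $n\ge2$ and $s\ge n+2$. For some $m>s$, there is a set of $N(m,n)$ rankings that is not a ranking pattern in $\mathbb R^n$, although its restriction to any $s$ populations is one.*

**Proof.** Put $s'=\max(s,4n+4)$. Choose $\chi$ as in the theorem of Bokowski and Sturmfels, with more than $s'+4$ elements. By Proposition 3.1(c), its table $\sigma$ is $s'$-locally realizable. By Proposition 3.1(b), it is not the table of any scores, even up to sign. In particular $m>s'$. Proposition 2.1(ii) shows that $R(\sigma)$ has the stated properties. **Q.E.D.**

## 5 Concluding remarks

Together with the known results for $n=1$, our theorems determine the complexity of (Q-3) in every fixed dimension. They also show that $n=1$ is the only dimension in which the spaces of means fail to be universal.

The picture in fixed codimension is not complete. Patterns of codimension one are described by Kamiya, Takemura and Terao (2011), and every codimension $c\ge3$ is universal by Corollary 3.2. In codimension two, that argument would start from chirotopes of rank $2$, whose realization spaces are contractible. We do not know whether universality holds in this case.

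## 6 Appendix

We prove Proposition 2.1, using the following facts about oriented matroids without loops (Björner et al. (1999), Chapters 3 and 4).

(F-1) Each instance of the chirotope axioms in rank $r$ involves at most $2r$ elements.

(F-2) The chirotope up to a global sign, the signed circuits, and the topes determine one another. The circuits are read from the chirotope by Cramer's rule. A sign vector without zeros is a tope if and only if it agrees with no signed circuit on the support of that circuit.

(F-3) The topes of a restriction are the restrictions of the topes.

(F-4) The number of topes depends only on the underlying matroid.

For distinct scores, consider the oriented matroid of the vectors $e$ and $f_i-f_j$, $i<j$. Its topes that are positive on $e$ record exactly the generated rankings, and its other topes are their negatives.

**Proof of (i).** All non-degenerate scores have the same underlying matroid. By (F-4) and the answer to (Q-1), they generate $N(m,n)$ rankings.

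Non-degenerate means exist, for example by (1-2). Each forest determinant is therefore a non-zero polynomial, both in the means and in the scores. So non-degenerate means and non-degenerate scores are dense. A sufficiently small perturbation retains every generated ranking, which gives the upper bound. **Q.E.D.**

**Proof of (ii).** Any $2n+2$ edges involve at most $4n+4$ populations. By local realizability and (F-1), $\sigma$ is a chirotope. Its bases are the forests with $n+1$ edges, and every cyclically oriented triangle is a positive circuit.

A tope thus orients the complete graph without a cyclic triangle, and so defines a ranking. Let $R(\sigma)$ be the set of rankings given by the topes positive on $e$. Then $|R(\sigma)|=N(m,n)$ by (F-4). The assertion about scores follows from (F-2), and the assertion about restrictions follows from (F-3).

To list $R(\sigma)$, start with all rankings of the first $n+2$ populations and retain those that pass the circuit test in (F-2). Then add one population at a time. Insert it in every position of every retained ranking, and apply the test again. By (F-3), no ranking is missed. With $i$ populations, the retained list has $N(i,n)=O(i^{2n})$ members. Circuits have at most $n+2$ elements, so there are polynomially many of them. The procedure therefore takes polynomial time for fixed $n$. **Q.E.D.**
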